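\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\IG}{\mathbf{IG}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Sharp integrality gap bounds for convex mixed-integer programs\\ with full-dimensional recession cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a convex mixed-integer program with $n_1\ge2$ integer variables and a unit objective vector, whose feasible region has a full-dimensional recession cone of wideness $\Psi$. Kocuk and Mor\'an Ram\'irez bounded its integrality gap by $\frac{\sqrt{n_1}}{2}(\frac1\Psi+1)$. We prove that the best possible bound is exactly $1+\frac{\sqrt{n_1-1}}{2}\sqrt{\Psi^{-2}-1}$ whenever $\Psi\ge 1/\sqrt{n_1}$, and that this formula fails slightly below that threshold. For narrower cones, we determine the best bound up to an additive error of $\min\{1,30\sqrt{n_1}\Psi\}$. For conic programs with $m$ matrix inequalities of order at most $k$, we also obtain bounds of optimal order in which $k+\log m$ takes the place of $n_1$.
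\end{abstract}

\section{Introduction}

\subsection{Integrality gaps and recession cones}

Let $n=n_1+n_2$ and $\MM=\zz^{n_1}\times\rr^{n_2}$. A nonempty convex set $\cS\subseteq\rr^n$ and a vector $\alpha\in\rr^n$ define a \emph{convex mixed-integer program} (MIP) and its \emph{continuous relaxation}, with values
\[
\vartheta_{MIP}(\cS)=\inf\{\alpha^Tx: x\in\cS\cap\MM\}\quad\text{and}\quad\vartheta(\cS)=\inf\{\alpha^Tx:x\in\cS\}.
\]
We always assume that $\vartheta(\cS)$ is finite. The \emph{integrality gap} $\IG(\cS)=\vartheta_{MIP}(\cS)-\vartheta(\cS)$ is the error made by solving the relaxation in place of the MIP.

For rational polyhedra, the proximity theorems of \cite{CGST,PWW} bound this error by subdeterminants of the constraint matrix, uniformly in the right-hand side. Kocuk and Mor\'an Ram\'irez \cite{KM} found a counterpart for general convex sets. It involves the \emph{wideness parameter} of a full-dimensional closed convex cone $\K\ne\rr^n$, which in the Euclidean norm can be written as
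\[
\Psi=\max\{\psi:\ \K\text{ contains a ball of radius }\psi\text{ centered at a unit vector}\}\in(0,1].
\]

\begin{thm}[Theorem 2 in \cite{KM}]\label{thm:KM}
Suppose that the recession cone of $\cS$ is closed and full-dimensional, with wideness parameter $\Psi$. Then each point of $\cS$ is within distance $\frac{\sqrt{n_1}}2(\frac1\Psi+1)$ of $\cS\cap\MM$, and
\[
\IG(\cS)\le\|\alpha\|_2\,\frac{\sqrt{n_1}}{2}\Big(\frac1\Psi+1\Big).
\]
\end{thm}

The proof inscribes in the cone a ball that is large enough to meet $\MM$. We are not aware of a better bound in these parameters, although several lines of work are close.

For a fixed cone $\K$, the largest gap is the covering radius of $\{x\in\K:\alpha^Tx\le1\}$, a connection familiar from knapsack problems \cite{AHO}. Flatness theorems, from \cite{KL} to the recent bounds of optimal order in \cite{WX}, estimate covering radii up to factors that grow with the dimension. Since $\Psi$ is invariant under rotations, a sharp form of Theorem~\ref{thm:KM} must decide when a truncated circular cone meets $\MM$ in every position. Questions of this type have been answered for some plane figures \cite{NZ,Xue} and for ellipsoids (see \cite{HT}). Other sufficient conditions for containing an integer point use Gaussian measure \cite{BS} or linear discrepancy \cite{CV}.

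The estimate in Theorem~\ref{thm:KM} can be off by an unbounded factor.

\begin{exm}
Let $n_2=0$, $\|\alpha\|_2=1$ and $\cS=\{x:\alpha^Tx\ge\beta\}$. Then $\Psi=1$ and Theorem~\ref{thm:KM} gives $\IG(\cS)\le\sqrt n$. The integer points on a single coordinate axis already show that $\IG(\cS)\le1$.
\end{exm}

On the other hand, the dependence on the dimension cannot be removed.

\begin{exm}
Let $n_2=0$, $\alpha=e_1$ and $\cS=\{x:x_1\ge\|(x_2-\frac12,\dots,x_n-\frac12)\|_2\}$. Then $\Psi=1/\sqrt2$ and $\IG(\cS)=\lceil\sqrt{n-1}/2\rceil$.
\end{exm}

\subsection{Our results}

Let $\|\alpha\|_2=1$ and $\gamma=\sqrt{\Psi^{-2}-1}$. We strengthen Theorem~\ref{thm:KM} in two ways.

\begin{itemize}
\item {\bf The best bound in terms of wideness} (Section~\ref{sec:best}): Under the hypotheses of Theorem~\ref{thm:KM}, we prove that
\[
\IG(\cS)\le1+\frac{\sqrt{n_1-1}}2\,\gamma\qquad\text{if }\ \Psi\ge\frac1{\sqrt{n_1}},
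\]
and that this is best possible for each such $\Psi$, each $n_1\ge2$ and each $n_2$ (see Theorem~\ref{thm:main}). When $n_2=0$, this range includes the orthant and the Lorentz and semidefinite cones. The threshold cannot be lowered to $0.85/\sqrt{n_1}$ (see Example~\ref{ex:threshold}). Below the threshold, we find the best bound up to an additive error that is at most $1$ and tends to zero with $\sqrt{n_1}\Psi$. We also find the best distance bound up to an additive error of $1$. The main tool is an estimate for linear optimization over the mixed-integer points of a ball (see Lemma~\ref{lem:cap}).

\item {\bf Bounds independent of the number of variables} (Section~\ref{sec:free}): We replace $\sqrt{n_1}/\Psi$ by a Gaussian parameter of the cone, which is never larger. For cones given by $m$ linear inequalities we obtain $\IG(\cS)\le2+\gamma\sqrt{\ln(2m)/2}$, with the optimal leading constant. For $m$ matrix inequalities of order at most $k$, the largest gap has order $1+\gamma\sqrt{\min\{n_1,k+\log m\}}$ (see Theorem~\ref{thm:free} and Proposition~\ref{prop:freeLower}).
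\end{itemize}

\subsection{Notation and basic facts}

We write $\|\cdot\|$ for the Euclidean norm, $B(y,R)$ for the closed ball with center $y$ and radius $R$, and $x_J$ for the subvector of $x$ indexed by $J$. Throughout, $n_1\ge2$, $I=\{1,\dots,n_1\}$, $\|\alpha\|=1$, and
\[
r=\frac{\sqrt{n_1-1}}2,\qquad\bar r=\frac{\sqrt{n_1}}2,\qquad\gamma=\sqrt{\Psi^{-2}-1}.
\]

The recession cone $\K$ of $\cS$ is assumed to be closed and full-dimensional. As $\vartheta(\cS)$ is finite, we have $\alpha^Tx\ge0$ on $\K$. We fix a unit vector $d$ with $B(d,\Psi)\subseteq\K$ and put $x^\perp=x-(d^Tx)d$. Then $\K$ contains the balls $B(sd,s\Psi)$, $s\ge0$. It also contains the closure of their union, which is the circular cone $\{x:d^Tx\ge\gamma\|x^\perp\|\}$.

For $\hat x\in\rr^n$, let
\[
G(\hat x)=\inf\{\alpha^T(z-\hat x):z\in(\hat x+\K)\cap\MM\}=\IG(\hat x+\K).
\]
If $\hat x\in\cS$, then $\hat x+\K\subseteq\cS$ and so $\vartheta_{MIP}(\cS)\le\alpha^T\hat x+G(\hat x)$. Consequently,
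\begin{equation}\label{eq:reduce}
\IG(\cS)\le\sup_{\hat x\in\rr^n}G(\hat x).
\end{equation}

We measure fractionality by $\varphi(x)=\sum_{i\in I}(x_i-\lfloor x_i\rfloor)(\lceil x_i\rceil-x_i)$. For $J\subseteq I$, let $\sigma_J(x)$ be the distance from $x_J$ to $(\frac12+\zz)^J$. Then
\begin{equation}\label{eq:phi}
\varphi(x)=\bar r^2-\sigma_I(x)^2=\bar r^2-\sigma_J(x)^2-\sigma_{I\setminus J}(x)^2.
\end{equation}
In particular, $\varphi(x)\le r^2$ if $\sigma_I(x)\ge\frac12$, which is the case if $x_i\in\zz$ for some $i\in I$.

\section{The best bound in terms of the wideness parameter}\label{sec:best}

We first name the two quantities that Theorem~\ref{thm:KM} estimates.

\begin{dfn}
Fix $n_1$, $n_2$ and $\Psi$, and let $\cS$ range over the convex sets whose recession cone is closed, full-dimensional and of wideness $\Psi$. We let $\Gamma$ be the supremum of $\IG(\cS)$ over these sets and all unit vectors $\alpha$ with $\vartheta(\cS)$ finite. We let $D$ be the supremum of the distance from $\hat x$ to $\cS\cap\MM$ over these sets and all $\hat x\in\cS$.
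\end{dfn}

The goal of this section is the following theorem.

\begin{thm}\label{thm:main}
Let $n_1\ge2$, $n_2\ge0$ and $\Psi\in(0,1]$.
\begin{enumerate}
\item If $\Psi\ge1/\sqrt{n_1}$, then
\[
\Gamma=1+\frac{\sqrt{n_1-1}}2\sqrt{\frac1{\Psi^2}-1}.
\]
\item Let $L=1+r\gamma$ if $n_2=0$, and $L=\max\{1+r\gamma,\bar r\gamma\}$ if $n_2\ge1$. Then
\[
L\le\Gamma\le L+\min\{1,30\sqrt{n_1}\Psi\}.
\]
\item Let $L'=\sqrt{(1+r\gamma)^2+r^2}$ if $n_2=0$, and $L'=\max\{\sqrt{(1+r\gamma)^2+r^2},\bar r/\Psi\}$ if $n_2\ge1$. Then $L'\le D\le L'+1$.
\end{enumerate}
\end{thm}

Section~\ref{sec:lower} constructs the extremal cones and Section~\ref{sec:ball} develops the rounding tools. Sections~\ref{sec:wide} and~\ref{sec:narrow} prove the upper bounds. These bounds are continuous in $\Psi$, and their proofs use $\Psi$ only through the inclusion $B(d,\Psi)\subseteq\K$. In those two sections we may therefore assume that $\Psi<1$, that is, $\gamma>0$.

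\subsection{Cones with a large integrality gap}\label{sec:lower}

\begin{lem}\label{lem:lower}
Let $d$ be a unit vector, and let $\nu$ be a seminorm on $\rr^n$ with $\nu(d)=0$ and $\max_{\|x\|=1}\nu(x)=1$. Then $\K=\{x:d^Tx\ge\gamma\nu(x)\}$ has wideness parameter $\Psi$.

Suppose further that $d=\alpha=e_1$ and that $\nu(x)\ge\tau$ whenever $x_2,\dots,x_{n_1}\in\frac12+\zz$. Then, for $\varepsilon>0$, the point $\hat x=(\varepsilon-\gamma\tau,\frac12,\dots,\frac12)$ satisfies $G(\hat x)\ge1+\gamma\tau-\varepsilon$.
\end{lem}

\begin{proof}
Since $\nu(x)=\nu(x^\perp)\le\|x^\perp\|$, the cone $\K$ contains the circular cone, and hence $B(d,\Psi)$. The seminorm $\nu$ is the support function of a symmetric compact set whose largest norm is $1$. Thus some unit vector $v$ satisfies $|v^Tx|\le\nu(x)$ for all $x$, and in particular $v^Td=0$. The two vectors $d\pm\gamma v$ have norm $1/\Psi$ and define nonnegative linear forms on $\K$. If $B(u,\psi)\subseteq\K$ and $\|u\|=1$, then $(d\pm\gamma v)^Tu\ge\psi/\Psi$. Averaging the two inequalities gives $\psi\le\Psi$.

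For the second claim, any $z\in(\hat x+\K)\cap\MM$ has $z_1-\hat x_1\ge\gamma\tau$. This means $z_1\ge\varepsilon$, and so $z_1\ge1$.
\end{proof}

\subsection{Mixed-integer points in a ball}\label{sec:ball}

The next lemma rounds a point while controlling one distance and one linear form. As in pipage rounding \cite{AS}, the linear form is kept fixed until a single fractional coordinate remains.

\begin{lem}\label{lem:round}
Let $x,y,a\in\rr^n$, $F=\{i\in I:x_i\notin\zz\}$ and $\eta=\max_{i\in F}|a_i|$, with $\eta=0$ if $F=\emptyset$. There are $z^-,z^+\in\MM$ such that:
\begin{enumerate}
\item $-\eta\le a^T(z^--x)\le0\le a^T(z^+-x)\le\eta$.
\item At least one $z\in\{z^-,z^+\}$ satisfies $\|z-y\|^2\le\|x-y\|^2+\varphi(x)$.
\item If $y-x$ is a multiple of $a$, then both points satisfy $\|z^\pm-x\|^2\le r^2+1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Q$ be the box of all $u$ with $\lfloor x_i\rfloor\le u_i\le\lceil x_i\rceil$ for $i\in F$ and $u_i=x_i$ for $i\notin F$. The function $\Phi_y(u)=\|u-y\|^2+\varphi(u)$ is affine on $Q$, because its quadratic terms cancel. Let $u$ be a vertex of $Q'=\{v\in Q:a^Tv=a^Tx\}$ that minimizes $\Phi_y$.

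If $u$ is a vertex of $Q$, put $z^-=z^+=u$. Otherwise $u$ lies on an edge of $Q$ parallel to some $e_i$, $i\in F$. We then let $z^\pm$ be the ends of this edge, with $a^Tz^-\le a^Tz^+$. Statement (i) is clear, and (ii) follows from $\min\Phi_y(z^\pm)\le\Phi_y(u)\le\Phi_y(x)$.

In (iii), the difference $\Phi_x-\Phi_y$ is constant on $Q'$, so $\Phi_x(u)\le\Phi_x(x)=\varphi(x)\le r^2+\frac14$. This suffices if $u$ is a vertex of $Q$. Otherwise, let $b=x_i-\lfloor x_i\rfloor$. The slope of $\Phi_x$ along the edge is $1-2b$, and therefore
\[
\|z^\pm-x\|^2=\Phi_x(z^\pm)\le r^2+b(1-b)+|1-2b|\le r^2+1.\qedhere
\]
\end{proof}

We now estimate how far the mixed-integer points of a ball reach in a given direction. Lemma~\ref{lem:round} is enough for large balls. For radii close to $\bar r$, we have to examine two adjacent lattice layers together.

\begin{lem}\label{lem:cap}
Let $a$ be a unit vector, $\delta=\max_{i\in I}|a_i|$ and $\epsilon=\sqrt{1-\delta^2}$. Let $h\ge\frac12$, $g=\sqrt{h^2-1/4}$, $B=B(y,\sqrt{r^2+h^2})$ and
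\[
V=\max\{a^T(z-y):z\in B\cap\MM\}.
\]
\begin{enumerate}
\item We have $V\ge g-\delta$.
\item If $h\ge1$, then $V\ge h-1$.
\item If $h\le2$, then $V\ge\delta h-\epsilon$, or $V\ge W(q)$ for some positive $q\ge h-\frac12$, where
\[
W(q)=\delta q+\frac{\epsilon g^2}{2q}-\frac{\delta+\epsilon}2.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Apply Lemma~\ref{lem:round} to $x=y+ga$, and note that $g^2+\varphi(x)\le r^2+h^2$.

(ii) Apply Lemma~\ref{lem:round} to $x=y+(h-1)a$. Then $a^T(z^+-y)\ge h-1$ and
\[
\|z^+-y\|^2\le(h-1)^2+2(h-1)+r^2+1=r^2+h^2.
\]

(iii) After permuting and reflecting the integer coordinates, write $a=(\delta,\epsilon b)$ with $\|b\|=1$. Write also $y=(y_1,y')$ and $\MM=\zz\times\MM'$. Choose $j\in\zz$ such that $\xi=j-y_1\in(h-1,h]$, and put
\[
\zeta=h-\tfrac12,\qquad p=\xi+\tfrac12\in(\zeta,\zeta+1],\qquad\ell=\sqrt{h^2-\xi^2}.
\]
Note that $p>0$, $g^2=\zeta^2+\zeta$ and $\ell^2=g^2+p-p^2$.

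\emph{Case 1: $\ell\le p$.} The point $x=(j,y'+\ell b)$ has $\|x-y\|=h$ and an integral first coordinate. Hence $\varphi(x)\le r^2$ and $\eta\le\epsilon$ in Lemma~\ref{lem:round}, which gives $V\ge f(p)$ for
\[
f(q)=\delta\big(q-\tfrac12\big)+\epsilon\big(\sqrt{g^2+q-q^2}-1\big).
\]
Let $p_0$ be the positive root of $2q^2-q=g^2$. The condition $\ell\le p$ says that $p\ge p_0$. Also $p_0\ge\zeta$, since $2\zeta^2-\zeta\le g^2$ for $0\le\zeta\le2$. The function $f$ is concave on $[p_0,\zeta+1]$, with end values $f(p_0)=W(p_0)$ and $f(\zeta+1)=\delta h-\epsilon$. So $V$ is at least one of these two values.

\emph{Case 2: $\ell>p$.} For $u\in\MM'$, let $\rho(u)=\|u-y'\|^2-r^2$ and $w(u)=b^T(u-y')$. Then
\[
(j,u)\in B\iff\rho(u)\le\ell^2,\qquad(j+1,u)\in B\iff\rho(u)\le\ell^2-2p.
\]
For $s\ge0$, let $Z(s)$ be the set of points of $\MM'$ nearest to $y'+sb$. They lie within distance $r$ of that point, so
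\begin{equation}\label{eq:near}
\rho(u)\le2s\,w(u)-s^2\quad\text{for all }u\in Z(s).
\end{equation}

Now let $s$ be the supremum of those $s'\ge0$ for which $Z(s')$ has a point with $\rho\le\ell^2$. This set of values contains $0$ and is bounded. Limits of nearest points are nearest points, so $Z(s)$ has a point with $\rho\le\ell^2$ and a point with $\rho\ge\ell^2$. Moreover, $Z(s)$ is a product of singletons and pairs of consecutive integers. Changing one coordinate at a time, we find $u,v\in Z(s)$ with
\[
\|u-v\|\le1\quad\text{and}\quad\rho(u)\le\ell^2\le\rho(v).
\]
Put $w=w(u)$. Inequality \eqref{eq:near} for $v$ gives
\begin{equation}\label{eq:first}
\ell^2\le2s(w+1)-s^2.
\end{equation}
As $\ell>0$, we get $s>0$ and $w>-1$.

If $(j+1,u)\in B$, then $V\ge\delta(\xi+1)+\epsilon w\ge\delta h-\epsilon$. If not, then \eqref{eq:near} for $u$ gives $\ell^2-2p<2sw-s^2$. Together with \eqref{eq:first}, this yields
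\[
2s\big(w+\tfrac12\big)\ge T:=g^2+s^2-p^2+|p-s|.
\]
A direct calculation shows that
\[
pT-sg^2=\begin{cases}(p-s)(\ell^2-ps)&\text{if }s\le p,\\(s-p)(p^2+p+ps-g^2)&\text{if }s\ge p.\end{cases}
\]
The first expression is nonnegative because $\ell>p$, and the second because $p>\zeta$. Hence $w+\frac12\ge g^2/(2p)$. Since $(j,u)\in B$, we conclude that $V\ge\delta\xi+\epsilon w\ge W(p)$.
\end{proof}

\subsection{Wide cones}\label{sec:wide}

Following \cite{KM}, we inscribe a ball in $\hat x+\K$. The new feature is that its radius depends on both the cone and the objective.

\begin{prop}\label{prop:wide}
If $\Psi\ge1/\sqrt{n_1}$, then $G(\hat x)\le1+r\gamma$ for all $\hat x\in\rr^n$.
\end{prop}

\begin{proof}
The hypothesis is equivalent to $\lambda:=2r/\gamma\ge1$. For $h\ge\frac12$, let $R=\sqrt{r^2+h^2}$ and $y=\hat x+(R/\Psi)d$, so that $B(y,R)\subseteq\hat x+\K$. We use the notation of Lemma~\ref{lem:cap} with $a=-\alpha$. Then
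\begin{equation}\label{eq:GV}
G(\hat x)\le R/\Psi-V.
\end{equation}
By the arithmetic--geometric mean inequality,
\[
\frac R\Psi=\sqrt{(r^2+h^2)(1+\gamma^2)}\le\frac{\gamma}{2r}(r^2+h^2)+\frac r{2\gamma}(1+\gamma^2)=r\gamma+\frac\lambda4+\frac{h^2}\lambda.
\]
It is thus enough to find $h$ such that
\begin{equation}\label{eq:target}
V\ge U(h):=\frac\lambda4+\frac{h^2}\lambda-1.
\end{equation}

\emph{Case 1: $\lambda\ge2$.} Take $h=\lambda/2$. Then $U(h)=h-1$, and Lemma~\ref{lem:cap}(ii) applies.

\emph{Case 2: $\delta\le1-\frac1{4\lambda}$.} Choose $h$ so that $g=\lambda/2$. Then $U(h)=g+\frac1{4\lambda}-1\le g-\delta$, and Lemma~\ref{lem:cap}(i) applies.

From now on, $1\le\lambda<2$ and $\delta>1-\frac1{4\lambda}\ge\frac34$. In particular, $\delta>\epsilon$. We check that both alternatives of Lemma~\ref{lem:cap}(iii) imply \eqref{eq:target}.

\emph{Case 3: $\lambda(\delta-\epsilon)\ge1$.} Take $h=\lambda/2\in[\frac12,1)$, so that $U(h)=h-1$. First, $\delta h-\epsilon\ge\delta(h-1)\ge h-1$. Next, with $\zeta=h-\frac12$,
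\[
2\delta\zeta=\delta(\lambda-1)\ge\lambda\delta-1\ge\lambda\epsilon\ge\epsilon(\zeta+1).
\]
For every positive $q\ge\zeta$, it follows that
\[
W(q)=\delta(h-1)+\frac{\epsilon\zeta}2+(q-\zeta)\Big(\delta-\frac{\epsilon(\zeta+1)}{2q}\Big)\ge h-1.
\]

\emph{Case 4: $\lambda(\delta-\epsilon)<1$.} Choose $h$ so that $g^2=\lambda^2\delta\epsilon/2$. Then $h^2\le\frac54$, and for all $q>0$,
\[
W(q)\ge g\sqrt{2\delta\epsilon}-\frac{\delta+\epsilon}2=\lambda\delta\epsilon-\frac{\delta+\epsilon}2=:W_0.
\]
We claim that $\delta h-\epsilon\ge W_0$ as well. Since $\epsilon^2\le2(1-\delta)\le\frac1{2\lambda}$ and $2\lambda-1\le\lambda^2$, we have
\[
\delta^2\ge(2\lambda-1)\epsilon^2\ge(2-1/\lambda)^2\epsilon^2.
\]
Hence $h^2\ge\frac14+\lambda^2\epsilon^2-\frac12\lambda\epsilon^2\ge\lambda^2\epsilon^2$. The claim follows from $h\ge\lambda\epsilon$ and $\delta>\epsilon$. Therefore $V\ge W_0$.

Finally, using $\delta^2+\epsilon^2=1$ and $0<\delta-\epsilon\le\lambda(\delta-\epsilon)<1$, we obtain
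\[
W_0-U(h)=1-\delta-\frac{(1-\lambda(\delta-\epsilon))^2}{4\lambda}\ge1-\delta-\frac{(1-\delta+\epsilon)^2}4=\frac{(1-\delta)(1-\epsilon)}2\ge0.\qedhere
\]
\end{proof}

\begin{rem}
For $h=\frac12$, Lemma~\ref{lem:cap} gives $V\ge-1/\sqrt2$, by part (i) if $\delta\le1/\sqrt2$ and by part (iii) otherwise. Inequality \eqref{eq:GV} holds for every $\Psi$, so we always have
\[
\IG(\cS)\le\frac{\sqrt{n_1}}{2\Psi}+\frac1{\sqrt2}.
\]
Thus the second term $\sqrt{n_1}/2$ in Theorem~\ref{thm:KM} can be replaced by $1/\sqrt2$ for all cones.
\end{rem}

\subsection{Narrow cones}\label{sec:narrow}

In a narrow cone, we look along the axis for a point with small $\varphi$ and then round it.

\begin{lem}\label{lem:axis}
Let $t>0$, $x=\hat x+td$ and $F=\{i\in I:x_i\notin\zz\}$. If $t\ge\gamma\sqrt{\varphi(x)}$, then
\[
G(\hat x)\le t+\min\Big\{1,\ \|d_F\|+\frac1{2t}\Big\},
\]
and some $z\in(\hat x+\K)\cap\MM$ satisfies $\|z-\hat x\|^2\le(t+1)^2+r^2$.
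\end{lem}

\begin{proof}
Let $s=t/(1-\Psi^2)$ and $y=\hat x+sd$. Then
\[
\|x-y\|^2+\varphi(x)\le s^2\Psi^4+t^2/\gamma^2=s^2\Psi^2.
\]
For any $a$, the point $z$ in Lemma~\ref{lem:round}(ii) therefore lies in $B(y,s\Psi)\subseteq\hat x+\K$.

The choice $a=\alpha$ gives $G(\hat x)\le t\,\alpha^Td+\|\alpha_F\|\le t+1$. Since $\|\alpha_F\|\le\|d_F\|\,\alpha^Td+\|\alpha^\perp\|$, the Cauchy--Schwarz inequality also gives
\[
G(\hat x)\le\sqrt{(t+\|d_F\|)^2+1}\le t+\|d_F\|+\frac1{2t}.
\]
The choice $a=d$ gives $\|z-\hat x\|^2=t^2+2t\,d^T(z-x)+\|z-x\|^2\le t^2+2t+r^2+1$.
\end{proof}

The open balls of radius $\frac12$ around the points of $(\frac12+\zz)^I$ are disjoint, and none of them contains a closed segment of length $1$. Hence they cannot cover such a segment. By \eqref{eq:phi}, if $d_I\ne0$, then
\begin{equation}\label{eq:window}
\text{some }t\in\big[r\gamma,\ r\gamma+1/\|d_I\|\big]\text{ satisfies }\varphi(\hat x+td)\le r^2.
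\end{equation}
Lemma~\ref{lem:axis} applies to this $t$. It also applies to $t=\bar r\gamma$, whatever $d$ is.

\begin{prop}\label{prop:narrow}
Let $L$ be as in Theorem~\ref{thm:main} and let $\mu=\sqrt{n_1}\Psi$. Then $G(\hat x)\le L+\min\{1,30\mu\}$ for all $\hat x\in\rr^n$.
\end{prop}

\begin{proof}
Lemma~\ref{lem:axis} gives $G(\hat x)\le L+1$, using $t=\bar r\gamma$ if $n_2\ge1$ and \eqref{eq:window} if $n_2=0$. So assume that $\mu<\frac1{30}$. Then $\gamma\ge0.99/\Psi$, and $\frac1{2t}\le\frac1\gamma\le\mu$ for all $t\ge r\gamma$.

\emph{Case 1: $n_2\ge1$.} If $\|d_I\|\le5\mu$, the choice $t=\bar r\gamma$ gives $G(\hat x)\le\bar r\gamma+6\mu$. Otherwise \eqref{eq:window} gives $G(\hat x)\le r\gamma+\frac1{5\mu}+1$. This is at most $\bar r\gamma$, because
\[
(\bar r-r)\gamma\ge\frac{\gamma}{4\sqrt{n_1}}\ge\frac{0.24}\mu\ge\frac1{5\mu}+1.
\]

In the remaining cases $n_2=0$. We may assume that $|d_1|=\|d\|_\infty$, and we put $\kappa=\sqrt{1-d_1^2}$.

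\emph{Case 2: $\kappa\le15\mu$.} Then $\kappa<\frac12$, so $1/|d_1|\le1+\kappa^2$. Choose $t\in[r\gamma,r\gamma+1/|d_1|]$ with $\hat x_1+td_1\in\zz$. Lemma~\ref{lem:axis} applies with $\|d_F\|\le\kappa$, and gives
\[
G(\hat x)\le r\gamma+1+\kappa^2+\kappa+\mu\le L+24\mu.
\]

\emph{Case 3: $\kappa>15\mu$.} There is a partition $I=J_1\cup J_2$ such that the numbers $\kappa_i=\|d_{J_i}\|$ satisfy
\[
\kappa_1\ge\kappa_2\ge\min\{\kappa,\tfrac12\}\ge15\mu.
\]
Indeed, if $|d_1|\ge\frac12$, take $\{1\}$ as one of the parts. Otherwise take a minimal set $J$ with $\|d_J\|^2\ge\frac14$, which has $\|d_J\|^2<\frac12$.

Let $s_0=\sqrt{r^2-1/8}\,/\Psi$ and $E_i=\{s:\sigma_{J_i}(\hat x+sd)<\frac14\}$. Each $E_i$ is a union of open intervals of length at most $\frac1{2\kappa_i}$, at mutual distance at least $\frac1{2\kappa_i}$. Hence $[s_0,s_0+\frac3{2\kappa_2}]$ contains a closed interval of length $\frac1{2\kappa_2}$ that misses $E_2$. This interval is not contained in $E_1$. We can therefore choose $s\in[s_0,s_0+\frac1{10\mu}]$ outside $E_1\cup E_2$.

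Let $y=\hat x+sd$. For each $i$ with $\sigma_{J_i}(y)<\frac12$, move $y_{J_i}$ radially away from its nearest point of $(\frac12+\zz)^{J_i}$ until the distance equals $\frac12$. The resulting point $x$ has $\|x-y\|^2\le\frac18$ and $\sigma_{J_i}(x)\ge\frac12$ for $i=1,2$. By \eqref{eq:phi},
\[
\|x-y\|^2+\varphi(x)\le\tfrac18+\bar r^2-\tfrac12=r^2-\tfrac18\le s^2\Psi^2.
\]
Lemma~\ref{lem:round} with $a=\alpha$ now gives $G(\hat x)\le s+\frac1{\sqrt8}+1$. Since $1/\Psi\le\gamma+\Psi$ and $2r\Psi\le\mu$,
\[
s_0\le\frac r\Psi-\frac1{16r\Psi}\le r\gamma+\frac\mu2-\frac1{8\mu}.
\]
We conclude that $G(\hat x)\le L+\frac\mu2+\frac1{\sqrt8}-\frac1{40\mu}<L$.
\end{proof}

It remains to combine these estimates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:lower} with $d=\alpha=e_1$, $\nu(x)=\|x^\perp\|$ and $\tau=r$, and let $\varepsilon\to0$. This gives $\Gamma\ge1+r\gamma$. In this example every $z\in\MM$ has $\|(z-\hat x)^\perp\|\ge r$, so also $D^2\ge(1+r\gamma)^2+r^2$.

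If $n_2\ge1$, consider in addition the circular cone with $d=\alpha=e_n$, and let $\hat x=(\frac12,\dots,\frac12)$. Every $z\in(\hat x+\K)\cap\MM$ has $\|(z-\hat x)^\perp\|\ge\bar r$, and hence $d^T(z-\hat x)\ge\bar r\gamma$. Thus $\Gamma\ge\bar r\gamma$ and $D\ge\bar r\sqrt{1+\gamma^2}=\bar r/\Psi$. This proves all the lower bounds.

The upper bounds in (i) and (ii) follow from \eqref{eq:reduce} and Propositions~\ref{prop:wide} and~\ref{prop:narrow}. For (iii), Lemma~\ref{lem:axis} with $t=\bar r\gamma$ gives
\[
D\le\sqrt{(\bar r\gamma+1)^2+r^2}\le\bar r/\Psi+1,
\]
which settles the case $n_2\ge1$. If $n_2=0$, then \eqref{eq:window} gives $D\le\sqrt{(r\gamma+2)^2+r^2}\le L'+1$.
\end{proof}

\begin{exm}
If the recession cone is a Lorentz cone, in any position, then $\Psi=1/\sqrt2$. Theorem~\ref{thm:KM} gives $\IG(\cS)\le(1+\sqrt2)\sqrt{n_1}/2$, whereas the best bound is $1+\sqrt{n_1-1}/2$.
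\end{exm}

The restriction on $\Psi$ in Theorem~\ref{thm:main}(i) is needed, and its constant is nearly optimal.

\begin{exm}\label{ex:threshold}
Consider the circular cone with $d=\alpha=(e_1+e_2)/\sqrt2$, and let $\hat x=(-\frac t{\sqrt2},-\frac t{\sqrt2},\frac12,\dots,\frac12)$, where
\[
t<t^*:=\min\Big\{\frac1{\sqrt2}+\frac{\sqrt{n_1}}2\gamma,\ \sqrt2+\frac{\sqrt{n_1-2}}2\gamma\Big\}.
\]
A point $z\in\MM$ with $z_1+z_2=j$ has $d^T(z-\hat x)=t+j/\sqrt2$ and $\|(z-\hat x)^\perp\|^2\ge\frac{(z_1-z_2)^2}2+\frac{n_1-2}4$. For $z\in\hat x+\K$, the first term in $t^*$ excludes $j=-1$ and the second excludes $j\le-2$. Hence $G(\hat x)\ge t$, and $\Gamma\ge t^*$.

Now let $\Psi=0.85/\sqrt{n_1}$ and $n_1\to\infty$. Then $t^*-r\gamma\to\frac1{\sqrt2}+\frac1{3.4}>1$. So $\Gamma>1+r\gamma$ for all large $n_1$.
\end{exm}

\section{Bounds independent of the number of variables}\label{sec:free}

By Theorem~\ref{thm:main}, removing the factor $\sqrt{n_1}$ requires more information about $\K$ than its wideness. In this section we use the size of a description of $\K$.

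The method is randomized rounding \cite{RT}. Two of the ideas are known for feasibility problems. Banaszczyk and Szarek \cite{BS} showed that a closed convex set of Gaussian measure at least $\frac12$ meets every translate of $\zz^n$. Chandrasekaran and Vempala \cite{CV} relate integer points in polytopes with $m$ facets to inscribed balls with radius of order $\sqrt{\log m}$, and to smaller balls when the polytope is random.

\subsection{Upper bounds via randomized rounding}

\begin{dfn}
For $x\in\rr^n$, let $N(x)=\min\{t\ge0:x^\perp+td\in\K\}$. The \emph{Gaussian parameter} of $\K$ is $\omega=\EE\,N(X)$, where $X$ is a standard Gaussian vector in $\rr^{n_1}\times\{0\}$.
\end{dfn}

The function $N$ is sublinear, and $x\in\K$ whenever $d^Tx\ge N(x)$. Also $N(x)\le\gamma\|x^\perp\|$, so $\omega\le\gamma\sqrt{n_1}$.

\begin{thm}\label{thm:free}
Let the recession cone $\K$ of $\cS$ be closed and full-dimensional, and let $\|\alpha\|=1$.
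\begin{enumerate}
\item We have $\IG(\cS)\le2+\omega$.
\item If $\K$ is defined by $m$ linear inequalities, then $\IG(\cS)\le2+\gamma\sqrt{\ln(2m)/2}$.
\item If $\K=\{x:A_j(x)\succeq0,\ j=1,\dots,m\}$, where each $A_j$ is a linear map into the symmetric matrices of some order at most $k$, then $\IG(\cS)\le2+\gamma\sqrt{8k+2\ln m}$.
\end{enumerate}
\end{thm}

\begin{proof}
Write the claimed bound as $2+\beta$. Given $\hat x$, round the first $n_1$ coordinates of $x=\hat x+(\beta+1)d$ up or down, independently and without changing their means. Let $z\in\MM$ be the result and $Y=z-x$. Hoeffding's inequality \cite{Hoe} gives
\begin{equation}\label{eq:hoeffding}
\Pr(v^TY>s\|v\|)\le e^{-2s^2}\quad\text{for all }v\in\rr^n,\ s\ge0.
\end{equation}
It suffices to prove that $\Pr(N(Y)>\beta)\le0.7$. Indeed, since $0.7+2e^{-2}<1$, some outcome then has $N(Y)\le\beta$, $d^TY\ge-1$ and $\alpha^TY\le1$. For this outcome, $d^T(z-\hat x)\ge\beta\ge N(z-\hat x)$, so $z\in\hat x+\K$. Also $\alpha^T(z-\hat x)\le\beta+2$, and \eqref{eq:reduce} applies.

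(i) Suppose that $x_i$, $i\in I$, has fractional part $b\in(0,1)$. Choose $q$ with $\Pr(X_i>q)=b$ and realize $Y_i$ as $\mathbf 1_{\{X_i>q\}}-b$. Then $Y_i=c_i\,\EE[X_i\mid Y_i]$, where $c_i=\sqrt{2\pi}\,b(1-b)e^{q^2/2}$. Moreover,
\[
4b(1-b)=1-\Pr(|X_1|\le|q|,\ |X_2|\le|q|)\le\Pr(X_1^2+X_2^2>q^2)=e^{-q^2/2},
\]
so $c_i\le\sqrt{\pi/8}$. Put $c_i=0$ if $x_i\in\zz$. Jensen's inequality gives $\EE\,N(Y)\le\EE\,N(\sum_{i\in I}c_iX_ie_i)$. The right side is convex and even in each $c_i$, so it is at most $\sqrt{\pi/8}\,\omega$. By Markov's inequality, $\Pr(N(Y)>\omega)\le\sqrt{\pi/8}<0.7$.

(ii) Discard trivial inequalities and scale the others to read $f_j^Tx\ge0$ with $f_j^Td=1$. From $B(d,\Psi)\subseteq\K$ we get $\|f_j\|\le1/\Psi$, that is, $\|f_j^\perp\|\le\gamma$. Since $N(Y)=\max\{0,\max_j(-f_j^\perp)^TY\}$, inequality \eqref{eq:hoeffding} gives $\Pr(N(Y)>\beta)\le m\cdot\frac1{2m}=\frac12$.

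(iii) As $d$ is interior to $\K$, the kernel of $A_j(d)$ lies in the kernel of every $A_j(u)$. After removing this kernel and applying a congruence, we may assume that $A_j(d)$ is the identity. Since $\gamma\|u\|d\pm u^\perp\in\K$, the operator norm satisfies $\|A_j(u^\perp)\|_{\rm op}\le\gamma\|u\|$ for all $u$. Also $N(u)\le\max_j\|A_j(u^\perp)\|_{\rm op}$.

A unit sphere in dimension at most $k$ has a $\frac14$-net of at most $9^k$ points. For such a net, $\|A\|_{\rm op}\le2\max_v|v^TAv|$ for every symmetric $A$, where $v$ ranges over the net \cite[Chapter~4]{Ver}. Thus $N$ is bounded by the maximum of at most $2m9^k$ linear forms, each of norm at most $2\gamma$. By \eqref{eq:hoeffding},
\[
\Pr(N(Y)>\beta)\le2m9^ke^{-4k-\ln m}\le18e^{-4}<0.7.\qedhere
\]
\end{proof}

Part (iii) applies to every nonempty conic set $\{x:A_j(x)\succeq B_j,\ j=1,\dots,m\}$ with a full-dimensional recession cone. The bound does not involve the matrices $B_j$.

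\begin{exm}
Let $n_2=0$. For a rotated orthant, $\Psi=1/\sqrt n$. Theorem~\ref{thm:KM} gives a bound of order $n$, while Theorem~\ref{thm:free}(ii) gives one of order $\sqrt{n\log n}$. For the cone of positive semidefinite matrices of order $k$, in any orthonormal coordinates, $n=k(k+1)/2$ and $\Psi=1/\sqrt k$. Here the bound drops from order $k^{3/2}$ to $2+\sqrt8\,k$.
\end{exm}

\subsection{Matching lower bounds}

\begin{prop}\label{prop:freeLower}
Fix $\Psi\in(0,1]$ and $\alpha=e_1$.
\begin{enumerate}
\item If $k,m\ge1$ and $k+m\ge3$, there is a cone of wideness $\Psi$ as in Theorem~\ref{thm:free}(iii) with
\[
\sup_{\hat x}\IG(\hat x+\K)\ge1+\frac\gamma2\sqrt{\min\{n_1-1,\ k-1+\lfloor\log_2m\rfloor\}}.
\]
\item Let $\theta<1$. For all large $m$, and all $n_1$ large in terms of $m$, there is a cone of wideness $\Psi$ defined by at most $m$ linear inequalities with $\sup_{\hat x}\IG(\hat x+\K)\ge1+\theta\gamma\sqrt{(\ln m)/2}$.
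\end{enumerate}
\end{prop}

\begin{proof}
Both parts use Lemma~\ref{lem:lower} with $d=e_1$. We write $x'=(x_2,\dots,x_{p+1})$ and $x''=(x_{p+2},\dots,x_{p+q+1})$.

(i) Choose integers $0\le p\le k-1$ and $0\le q\le\log_2m$ whose sum is the minimum in the statement. Let
\[
\nu(x)=\frac{\sqrt p\,\|x'\|+\|x''\|_1}{\sqrt{p+q}}.
\]
By the Cauchy--Schwarz inequality, the maximum of $\nu$ on the unit sphere is $1$. We may take $\tau=\sqrt{p+q}/2$. Expanding $\|x''\|_1$ over all sign patterns describes $\K$ by $2^q\le m$ second-order conic constraints. Each of these is a matrix inequality of order $p+1\le k$.

(ii) For fixed $c\in(0,1)$, the unit sphere of $\rr^p$ can be covered by $(1-c^2)^{-p/2}e^{o(p)}$ caps $\{u:v^Tu\ge c\}$ with $\|v\|=1$ \cite{Rog,Wyn}. Hence, for some $p=(2-o(1))\ln m/\ln\frac1{1-c^2}$, there is a symmetric set of at most $m$ unit vectors $v$ such that
\[
\nu(x):=\max_v v^Tx'\ge c\|x'\|\quad\text{for all }x.
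\]
If $n_1>p$, we may take $\tau=c\sqrt p/2$. The claim follows because $c^2/\ln\frac1{1-c^2}\to1$ as $c\to0$.
\end{proof}

Together with Theorems~\ref{thm:main}(ii) and~\ref{thm:free}(iii), part (i) shows that the largest gap for given $n_1,k,m,\Psi$ with $k+m\ge3$ is within absolute constant factors of $1+\gamma\sqrt{\min\{n_1,k+\log m\}}$. For $p=0$, the cone in part (i) has $\omega=\gamma\sqrt{2q/\pi}$, and the lower bound equals $1+\sqrt{\pi/8}\,\omega$. So Theorem~\ref{thm:free}(i) is tight within a factor of $2$.

\section{Concluding Remarks}

We have found the exact worst-case integrality gap for recession cones of wideness at least $1/\sqrt{n_1}$. For narrower cones, the term $\sqrt{n_1}/(2\Psi)$ of Theorem~\ref{thm:KM} is asymptotically correct as $\Psi\to0$ when there are continuous variables. It should be replaced by $\sqrt{n_1-1}/(2\Psi)$ when there are none. For conic programs, the size of the description can take the place of the number of variables.

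We have not determined $\Gamma$ exactly for $\Psi<1/\sqrt{n_1}$. Example~\ref{ex:threshold} shows that cones whose axis is not a coordinate direction become relevant in that range. The distance bound $D$ is likewise known only up to the additive error in Theorem~\ref{thm:main}(iii). It would be interesting to know whether $D=\sqrt{(1+r\gamma)^2+r^2}$ for all $\Psi\ge1/\sqrt{n_1}$.

\end{document}
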